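# The number of clusters returned by generalized Dirichlet-process-means

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-means opens a new cluster whenever a data point is farther than $\sqrt\lambda$ from every center, and its generalization to $f$-separable distortion measures uses the same rule. This suggests that the estimated number of clusters is close to the covering number of the data, whatever $f$ is. We show that it is far larger. For $n$ samples from any finite Gaussian mixture on the line and any fixed $\lambda$, we determine the number of clusters up to a factor $1+o(1)$, simultaneously for all orders of the data. It is $n^{1/3-o(1)}$ for the original DP-means and for its smooth robust variants, and $n^{1/(2\beta+1)-o(1)}$ for $f(z)=z^\beta$ with $\beta\ge1$. The covering number is only $O(\sqrt{\log n})$. To first order, the estimate depends on the sample only through its two extreme points, and it has a Fréchet limit law.

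**Highlights**

- The number of clusters returned by the algorithm is determined, including the constant.
- The exponent depends only on the behavior of $f$ at zero.
- The extreme observations control the estimate even when the influence function is redescending.
- A comparison theorem bounds the number of centers for every order of the data.

## 1. Introduction

$K$-means needs the number of clusters as an input. Dirichlet-Process-means (DP-means) [1] replaces this input by a penalty parameter $\lambda$. It runs the $K$-means iteration and opens a cluster at any data point whose squared distance from all centers exceeds $\lambda$. Kobayashi and Watanabe [2] generalized the method to $f$-separable distortion measures. A concave $f$ gives robust centers, and a convex $f$ moves toward maximum distortion minimization. The function $f$ changes the center update but not the rule for opening clusters.

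At termination every data point has distortion at most $\lambda$, so the penalty has been interpreted as the maximum distortion [3]. One would then expect about as many clusters as are needed to cover the data by balls of radius $\sqrt\lambda$. Yet [2] reports that, for fixed $\lambda$, the estimate changes with $f$. How many clusters does the algorithm return, and what determines this number?

For the Dirichlet process mixture model, from which DP-means is derived, much is known. Its posterior is inconsistent for the number of components [4]. Ascolani [5] recently showed that, for a large enough concentration parameter, the posterior has order $\log n$ clusters, and that the extra clusters hold a vanishing fraction of the data. In the maximum a posteriori partition, boundedly many clusters meet any fixed ball [6]. For DP-means itself, Odashima et al. [7] showed that the algorithm can stop at a local minimum with too few clusters when the data are dense. We know of no earlier asymptotic result on the number of clusters that it returns.

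The closest mathematical work concerns optimal scalar quantizers of a density $p$. For squared error, their levels have density proportional to $p^{1/3}$ [8] and can be computed one after another from the stationarity equations [9]. Their outermost cells are described by a sequence that Nitadori found for exponential tails [10, 11, 12]. Pagès and Sagna [13] proved that the outermost level of the $L^q$-optimal $K$-point quantizer of the standard normal distribution is asymptotic to $\sqrt{2(q+1)\log K}$. These results concern the optimal quantizer of a population with $K$ given. DP-means works on a sample, chooses $K$ itself, and is not guaranteed to reach an optimum.

In this paper, we answer the question for Gaussian mixtures on the line. The mechanism is as follows. A center opened at an extreme point is pulled toward the denser data, which uncovers that point again. Centers keep entering from the tails until they are crowded enough to hold the outermost ones within $\sqrt\lambda$ of the extremes. We prove that the algorithm stops as soon as this is possible, up to a factor $1+o(1)$ in the number of centers. Unlike in the Bayesian model, every resulting cluster holds a vanishing fraction of the data.

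The proof has two parts. The first is a deterministic comparison principle, inspired by Sturm-type zero counting for cooperative tridiagonal systems [14], which remains valid when clusters are opened in the middle of a sweep. The second is a sharp relation between the size and the outermost center of a stationary configuration of the sample, which need not be optimal.

Section 2 specifies the algorithm, and Section 3 states the main result. Section 4 proves the comparison principle. Section 5 analyzes stationary configurations and completes the proof. Section 6 discusses the scope of the result, and Section 7 concludes. Two longer proofs are in the appendices.

## 2. Generalized DP-means

### 2.1. Algorithm

Let $x_1,\dots,x_n\in\mathbb R$, with extremes $x_{\min}$ and $x_{\max}$. With the squared distance, the objective function of [2] is
$$
\sum_{i=1}^n f\big((x_i-\theta_{c(i)})^2\big)+f(\lambda)K. \tag{1}
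$$
Adding a constant to $f$ does not change the steps below, so we take $f(0)=0$. Put
$$
r=\sqrt\lambda,\qquad \rho(u)=f(u^2),\qquad \psi=\rho'.
$$
The *score* of a set $A$ of data points is $S_A(t)=\sum_{x\in A}\psi(x-t)$.

The algorithm starts from one center, a zero of the score of the whole sample. It then repeats *rounds* of two steps.

1. **Sweep.** Visit the data points in some order. If a point is farther than $r$ from all present centers, open a cluster with its center at that point. Otherwise assign it to the nearest present center, breaking ties in favor of the oldest.
2. **Update.** Delete empty clusters, and move each center to a zero of the score of its cluster.

It terminates when a round opens no cluster and moves no center. This is Algorithm 1 of [2] with the inner loop run to convergence.

A *run* is any execution. The order may change from sweep to sweep, and any zero of the score may be chosen. Terminating runs exist. Indeed, let each update choose a minimizer of the cluster's loss, keeping the present center if it is one. Then (1) takes finitely many values at the ends of rounds and decreases strictly in every nonterminal round.

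### 2.2. Examples of function $f$

**Assumption 1.** The function $f$ is continuous on $[0,\infty)$, and it is $C^2$ with $f'>0$ on $(0,\infty)$. Moreover, $\psi(0+)=0$, and for some $q\ge2$ and $c>0$,
$$
\psi'(u)=c\,u^{q-2}(1+O(u))\qquad(u\downarrow0).
$$

We rescale $f$ so that $\psi(u)=u^{q-1}(1+O(u))$, and write $\gamma=1/(q+1)$. The function $\psi$ is odd, $C^1$, and positive on $(0,\infty)$. It need not be monotone. All zeros of $S_A$ lie in the convex hull of $A$, so all centers lie in $[x_{\min},x_{\max}]$.

The two families of [2] give the following cases.

| $f(z)$, up to constants | parameters | $q$ | $\gamma$ |
|---|---|---|---|
| $z$ (original DP-means) | | $2$ | $1/3$ |
| log-sum-exp, $(e^{(\beta-1)z}-1)/(\beta-1)$ | any $\beta$ | $2$ | $1/3$ |
| power mean, $((z+a)^\beta-1)/\beta$ | $a>0$, any $\beta$ | $2$ | $1/3$ |
| power mean, $z^\beta$ | $a=0$, $\beta\ge1$ | $2\beta$ | $1/(2\beta+1)$ |

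The second and third rows include functions whose influence function is redescending. The only case left out is $a=0$, $\beta<1$, for which the update of [2] stalls at data points and has to be modified.

## 3. Number of clusters

### 3.1. Data model and constants

Let the data be i.i.d. from a finite Gaussian mixture $P$ with density $p=e^{-V}$. Let $\sigma$ be the largest standard deviation of a component. Let $\mu_+$ and $\mu_-$ be the largest and smallest means among the components with this standard deviation. In each tail, the other components and their derivatives are exponentially smaller. Hence $V''$ is bounded and, as $x\to\pm\infty$,
$$
p(x)\sim c_\pm e^{-(x-\mu_\pm)^2/(2\sigma^2)},\qquad V'(x)=\frac{x-\mu_\pm}{\sigma^2}+o(1). \tag{2}
$$
Define
$$
h=\frac{\sqrt{2\log n}}{\sigma},\qquad M_\pm=\mu_\pm\pm\sigma^2h,\qquad Z=\int p(x)^\gamma dx .
$$
The points $M_\pm$ are the typical positions of the extremes, and $h$ is the slope of $V$ there.

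Let $g_\pm(v)=\int_0^v u^{q-1}e^{\mp u}du$, and define the Nitadori sequence by
$$
\alpha_0=\infty,\qquad g_-(\alpha_{m+1})=g_+(\alpha_m).
$$

**Lemma 1.** *The sequence $\alpha_m$ decreases to $0$, and the limit*
$$
\kappa=\lim_{m\to\infty}\alpha_m\exp\Big(2\gamma\sum_{i=1}^m\alpha_i\Big)
$$
*exists in $(0,\infty)$.*

*Proof.* Since $g_->g_+$ on $(0,\infty)$, the sequence decreases and its limit is $0$. From $g_\pm(v)=q^{-1}v^q\exp(\mp q\gamma v+O(v^2))$ we obtain
$$
\log(\alpha_{m+1}/\alpha_m)=-2\gamma\alpha_{m+1}+O(\alpha_m^2).
$$
Thus $\alpha_m-\alpha_{m+1}\sim2\gamma\alpha_m^2$, so $\sum\alpha_m^2<\infty$. Summing the display proves the claim. ∎

### 3.2. Main result

**Theorem 1.** *Let $f$ satisfy Assumption 1, fix $\lambda>0$, and put*
$$
K_n^*=\frac{Zh}{2\kappa}\,\min\{p(x_{\min}+r),\ p(x_{\max}-r)\}^{-\gamma}. \tag{3}
$$
*For every $\varepsilon>0$, with probability tending to $1$, the following hold for all runs at once.*

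1. *After every round there are at most $(1+\varepsilon)K_n^*$ clusters.*
2. *At termination there are at least $(1-\varepsilon)K_n^*$ clusters.*

*Moreover, uniformly over terminating runs, the largest cluster has $O_P(n/K_n^*)$ points, and the empirical distribution of the centers converges weakly, in probability, to the density $p^\gamma/Z$.*

The proof is in Section 5.3. The theorem gives a limit law.

**Corollary 1.** *Let $K_n$ be the number of clusters returned by any terminating run, and put*
$$
A_n=\frac{Z}{2\kappa}\,h^{1-\gamma}(2n)^\gamma\exp\Big(-\gamma h\sqrt\lambda+\frac{\gamma\lambda}{2\sigma^2}\Big).
$$
*Then $\Pr(K_n\le zA_n)\to\exp(-z^{-(q+1)})$ for every $z>0$.*

*Proof.* The variables $E_+=nP((x_{\max},\infty))$ and $E_-=nP((-\infty,x_{\min}))$ converge jointly to independent standard exponential variables. By (2), $x_{\max}=M_++o_P(1)$ and
$$
p(x_{\max})\sim \frac{hE_+}{n},\qquad p(x_{\max}-r)\sim p(x_{\max})\,e^{rh-\lambda/(2\sigma^2)}.
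$$
The left tail is analogous. Hence $K_n^*/A_n\sim(2\min\{E_+,E_-\})^{-\gamma}$, and $2\min\{E_+,E_-\}$ is asymptotically standard exponential. ∎

For the original DP-means on standard normal data, the Fréchet index is $3$ and
$$
A_n=\frac{\sqrt3\,\pi^{1/3}}{\kappa}\,(n\log n)^{1/3}\exp\Big(\frac\lambda6-\frac{\sqrt{2\lambda\log n}}3\Big).
$$
By comparison, $\sqrt{2\log n/\lambda}+O_P(1)$ intervals of radius $\sqrt\lambda$ cover these data.

**Remark 1.** The estimate does not concentrate, and its fluctuations come from the two extreme observations. This holds even for a redescending $f$, which limits the effect of a point on one center but not on the number of centers.

## 4. Guarantee of an upper bound

This section is deterministic. It uses only that $\psi$ is odd and positive on $(0,\infty)$.

### 4.1. Reference grids

Let $y_1<\dots<y_L$ be points of $[x_{\min},x_{\max}]$. Put $b_l=(y_l+y_{l+1})/2$, $b_0=-\infty$ and $b_L=\infty$. Let $B_l$ be the set of data points in $(b_{l-1},b_l)$. We call $y$ a *reference grid* if the following hold.

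- **(R1)** No data point equals any $b_l$. For each $l$, the score $S_{B_l}(t)$ is positive for $t<y_l$ and negative for $t>y_l$.
- **(R2)** $y_1\le x_{\min}+r$, $\ y_L\ge x_{\max}-r$, and $y_L-y_1\ge r$.
- **(R3)** $y_{l+1}-y_l\le r/20$ for all $l<L$.

The *outer zones* of $y$ are $(-\infty,y_1-r/3]$ and $[y_L+r/3,\infty)$. The *excess* of a finite multiset $\Theta$ of centers is
$$
\operatorname{ex}(\Theta)=\max_J\big[\#(\Theta\cap J)-\#(y\cap J)\big],
$$
where $J$ ranges over closed intervals. In particular, $|\Theta|\le L+\operatorname{ex}(\Theta)$.

### 4.2. Effect of one round

A round is not simply a $K$-means step. Points visited before a center is opened cannot join it, so clusters need not be intervals and centers can change order. The next lemma allows for this.

**Lemma 2.** *Let $y$ be a reference grid and $4\le D\le16$. Suppose that the centers $\Theta$ at the start of a round satisfy $\operatorname{ex}(\Theta)\le D$, and that each outer zone contains at most $D-4$ of them. Then the centers at the end of the round have excess at most $D$.*

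*Proof.* If old centers coincide, only the oldest receives points, so we may assume that they are distinct. Each new center is farther than $r$ from every other old or new center.

**Step 1: opening a center keeps the excess at most $D$.** Let $x$ be the new center. It suffices to consider intervals that contain $x$ and whose endpoints are distinct centers.

Suppose that $x$ is the right endpoint, and let $\theta$ be its left neighbor. By (R2), $\theta<x-r\le y_L$. The first grid point to the right of $\theta$ is at most $\max\{y_1,\theta+r/20\}\le\theta+r<x$. So $(\theta,x]$ contributes one center and at least one grid point. The case of a left endpoint is symmetric.

Suppose that $x$ is interior, with neighbors $\theta<x<\tilde\theta$. Then $x\in[y_1,y_L]$ by (R2), and $[x-r,x+r]\cap[y_1,y_L]$ has length at least $r$. By (R3), $(\theta,\tilde\theta)$ contains at least $20\ge D+1$ grid points. The parts of the interval on the two sides of this gap each have excess at most $D$. The total is at most $2D+1-(D+1)=D$.

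**Step 2: bounds on the updated centers.** Let $z_1<\dots<z_{\bar K}$ be all old and new centers. When the cluster of $z_k$ is nonempty, let $z_k'$ be its update. Define
$$
Y_+(t)=\#\{l:y_l\le t\},\qquad Y_-(t)=\#\{l:y_l<t\},
$$
$$
U_k=Y_+(z_k)-k,\qquad W_j=Y_-(z_j)-j.
$$
Step 1 says that
$$
W_j-U_k\le D-1\qquad(j\le k). \tag{4}
$$
We claim that, for $k\ge D+1$,
$$
Y_+(z_k')-k\ge\min\{U_i:\ k-2\le i\le\min(k+1,\bar K)\}. \tag{5}
$$
The left outer zone meets the data range in an interval shorter than $r$. It therefore contains at most one new center, and at most $D-3$ of the $z_i$. Hence $z_{k-2}>y_1-r/3$. There are three cases.

*(a) $z_{k-1}$ is new.* The cluster of $z_k$ lies within $r$ of $z_k$, so $z_k'>z_{k-1}$. Also $z_{k-2}+r<z_{k-1}<z_k-r\le y_L$. Thus $[z_{k-1}-r/2,z_{k-1}]$ lies in $[y_1,y_L]$ and to the right of $z_{k-2}$. It contains at least two grid points, so $Y_+(z_k')-k\ge U_{k-2}$.

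*(b) $z_{k-1}$ is old and $z_k$ is new.* A point that joins $z_k$ is at least as near to $z_k$ as to $z_{k-1}$. Hence $z_k'>z_{k-1}+r/2$. Since $y_1-r/3<z_{k-1}<y_L$, there is a grid point in $(z_{k-1},z_k']$. So $Y_+(z_k')-k\ge U_{k-1}$.

*(c) Both are old.* Let $l=k+\min\{U_{k-1},U_k,U_{k+1}\}$, omitting $U_{k+1}$ if $k=\bar K$. We show that $Y_+(z_k')\ge l$, and may assume $l\ge1$.

Put $b=(z_{k-1}+z_k)/2$ and $b^*=(z_k+z_{k+1})/2$, with $b^*=\infty$ if $k=\bar K$. By the choice of $l$,
$$
Y_+(z_{k-1})\ge l-1,\qquad Y_+(z_k)\ge l,\qquad Y_+(z_{k+1})\ge l+1,
$$
the last when $k<\bar K$. Hence $b\ge b_{l-1}$ and $b^*\ge b_l$.

The centers $z_{k-1}$ and $z_k$ are present throughout the sweep. So the cluster $A$ of $z_k$ lies in $[b,\infty)$ and contains every data point in $(b,b^*)$. Consequently,
$$
B_l\setminus A\subset(-\infty,b],\qquad A\setminus B_l\subset(b_l,\infty).
$$
Suppose that $z_k'<y_l$. Since $z_k'\ge b$, passing from $B_l$ to $A$ removes nonpositive terms from the score at $z_k'$ and adds positive ones. By (R1),
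$$
0=S_A(z_k')\ge S_{B_l}(z_k')>0,
$$
a contradiction. This proves (5).

Reflecting the line gives, for $j\le\bar K-D$,
$$
Y_-(z_j')-j\le\max\{W_i:\ \max(j-1,1)\le i\le j+2\}. \tag{6}
$$

**Step 3: the new excess.** Let $J$ be a closed interval. Let $j$ and $k$ be the least and greatest indices of updated centers in $J$, so that $J$ contains at most $k-j+1$ of them. If $k-j<D$, there is nothing to prove. Otherwise (5) and (6) apply, and $j+2\le k-2$. With (4), they give
$$
k-j+1\le Y_+(z_k')-Y_-(z_j')+D\le\#(y\cap J)+D.\qquad∎
$$

### 4.3. Comparison theorem

Nested grids remove the hypothesis on the outer zones.

**Theorem 2.** *Let $y^{(1)},\dots,y^{(4)}$ be reference grids with convex hulls $H_1,\dots,H_4$, and let $H_0=[x_{\min},x_{\max}]$. Suppose that the outer zones of $y^{(i)}$ are disjoint from $H_{i-1}$ for each $i$. Then, after every round of every run, there are at most $|y^{(4)}|+16$ centers, and at most $16$ lie on either side of $H_4$.*

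*Proof.* We show by induction on the rounds that the excess relative to $y^{(i)}$ is at most $4i$ for all $i$. This holds for the single initial center.

Suppose that it holds at the start of a round. Then at most $4(i-1)$ centers lie on either side of $H_{i-1}$. For $i=1$, this is because all centers lie in $H_0$. Hence Lemma 2 applies to $y^{(i)}$ with $D=4i$. Both conclusions follow from the bound for $i=4$. ∎

## 5. Analysis of stationary configurations

Call $\theta_1<\dots<\theta_K$ *stationary* if the data can be assigned to nearest centers so that every cluster is nonempty and every center is a zero of its cluster's score. The output of a terminating run is stationary.

### 5.1. Tail estimates

We state estimates for the right tail, the left tail being symmetric. Let $J$ be an interval with left endpoint $M_+-s$ and length at least $1/h$. By (2), uniformly for bounded $s$,
$$
np(M_+-s)=e^{sh+O(1)},\qquad V'(M_+-s)=h+O(1),\qquad nP(J)\asymp e^{sh}/h. \tag{7}
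$$

Write $N(J)$ for the number of data points in $J$. Let $\Omega_n$ be the event that the data are distinct, that $|x_{\max}-M_+|$ and $|x_{\min}-M_-|$ are at most $h^{-1/2}$, and that
$$
|N(J)-nP(J)|\le C\big(\sqrt{nP(J)\log n}+\log n\big)\quad\text{for all intervals }J. \tag{8}
$$
For a suitable $C$, we have $\Pr(\Omega_n)\to1$. The condition on the extremes follows from (7). For (8), apply Bernstein's inequality to the $O(n^2)$ intervals whose endpoints are quantiles of order $i/n$, and approximate any interval by these from inside and outside.

From now on we work on $\Omega_n$ with $n$ large. All asymptotic estimates are uniform over samples in $\Omega_n$. Note that $\log n\asymp h^2$.

**Lemma 3.** *Fix $\delta>0$. If $M_+-3r\le t\le x_{\max}$ and a set $A$ of data points contains all those in $(t-\delta,t)$, then $S_A(t)<0$. In particular, in a stationary configuration, every center that is at least $M_+-3r$ has a left neighbor within $2\delta$.*

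*Proof.* Let $s=M_+-t\ge-h^{-1/2}$. By (7) and (8), at least $e^{(s+\delta/2)h}$ points lie in $(t-\delta,t-\delta/2)$. Each contributes at most a fixed negative constant to the score. Only $O(e^{sh}+\log n)$ points lie to the right of $t$, and each contributes $O(1)$. The negative terms dominate. ∎

### 5.2. Size of a stationary configuration

**Proposition 1.** *Uniformly over stationary configurations with $M_+-\theta_K\in[r/8,2r]$ and $\theta_1-M_-\in[r/8,2r]$,*
$$
K\sim\frac{Zh}{2\kappa}\,p(\theta_K)^{-\gamma}\sim\frac{Zh}{2\kappa}\,p(\theta_1)^{-\gamma}. \tag{9}
$$
*All gaps satisfy*
$$
\theta_{j+1}-\theta_j\asymp\frac1{Kp(\theta_j)^\gamma}=O(1/h). \tag{10}
$$
*For $\theta_j$ in a fixed compact set, the gap is $(Z+o(1))/(Kp(\theta_j)^\gamma)$.*

The proof is in Appendix A. The next lemma, proved in Appendix B, supplies the reference grids.

**Lemma 4.** *Fix $s\in[r/4,r]$, and let $L$ be an integer with $n/L^{q+1}=e^{sh+o(h)}$. Let $y$ minimize $\sum_i\min_l\rho(x_i-y_l)$ over $L$ centers. Then $y$ is stationary, satisfies the hypothesis of Proposition 1, and satisfies (R1) and (R3). Moreover,*
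$$
y_L=M_+-s+o(1),\qquad y_1=M_-+s+o(1).
$$

### 5.3. Proof of Theorem 1

**Upper bound.** Let $y^{(i)}$ be a minimizer as in Lemma 4 with $L_i$ centers, where
$$
L_i=\lceil n^\gamma e^{-\gamma irh/4}\rceil\quad(i=1,2,3),\qquad L_4=\lceil(1+\varepsilon/2)K_n^*\rceil .
$$
By (3) and (7), the lemma applies to $y^{(i)}$ with $s=ir/4$.

For $i\le3$, condition (R2) follows from the positions of the endpoints. For $i=4$, let $p_*$ be the minimum in (3). By (9), the density at each endpoint of $y^{(4)}$ is
$$
(1+o(1))(1+\varepsilon/2)^{-(q+1)}p_*<p_* .
$$
Since $p$ is monotone in each tail, (R2) holds for $y^{(4)}$ too.

Each endpoint of $H_i$ lies $r/4+o(1)$ inside the corresponding endpoint of $H_{i-1}$. So Theorem 2 applies, and there are never more than $L_4+16\le(1+\varepsilon)K_n^*$ centers.

**Lower bound.** Let $\theta_1<\dots<\theta_K$ be the output of a run. The last sweep opens no cluster, so
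$$
\theta_K\ge x_{\max}-r,\qquad\theta_1\le x_{\min}+r. \tag{11}
$$
By Theorem 2, at most $16$ centers exceed $\max H_4=M_+-r+o(1)$. By Lemma 3, each of them is within $r/50$ of its left neighbor. Hence
$$
\theta_K\le M_+-r+16r/50+o(1)\le M_+-r/8.
$$
The same argument applies on the left, so Proposition 1 applies to the output. By (11), $\min\{p(\theta_1),p(\theta_K)\}\le p_*$. Now (9) gives $K\ge(1-o(1))K_n^*$.

**Shape of the clustering.** The last statement of Proposition 1 gives the limiting distribution of the centers. By (10), each bounded cell has probability $O(p(\theta_j)^{1-\gamma}/K)=O(1/K)$. By (8), it contains $O(n/K)$ points. The two unbounded cells contain $e^{O(h)}=n^{o(1)}$ points. ∎

### 5.4. Computational time and objective value

**Corollary 2.** *With probability tending to $1$, every terminating run takes at least $n^{\gamma-o(1)}$ rounds. Its final value of (1) exceeds the minimum by a factor of at least $\exp\big((q\gamma\sqrt\lambda-o(1))h\big)$, which tends to infinity.*

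*Proof.* Centers opened in one sweep are more than $r$ apart, so a sweep opens $O(h)$ of them. Since $K=n^\gamma e^{-\gamma rh+o(h)}$, the first claim follows.

By (10), the interval $[0,1]$ contains order $K$ gaps, each of length of order $1/K$. The middle third of each contains order $n/K$ points. So the final value of (1) is at least
$$
cnK^{-q}=n^\gamma e^{q\gamma rh+o(h)}.
$$
Equally spaced centers with spacing $n^{-\gamma}$ achieve $O(hn^\gamma)$. ∎

Each round visits all $n$ points. The original DP-means therefore needs time at least $n^{4/3-o(1)}$ to terminate on these data.

## 6. Discussion: scope of the result

Theorem 1 is proved for one-dimensional data, the squared distance and a fixed penalty. The comparison principle relies on the order of the real line, and we do not determine the number of clusters in higher dimensions.

The condition $q\ge2$ is what makes the sampling errors in Appendix A summable. We do not know whether the exponent $1/(2\beta+1)$ persists for the power mean with $a=0$ and $\beta<1$.

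The lower bound concerns runs continued to termination. A run stopped after $T$ rounds has only $O(T\sqrt{\log n})$ clusters. With a fixed iteration limit and large $n$, the limit therefore prevents the algorithm from terminating and caps its estimate.

## 7. Conclusion

We determined the number of clusters that generalized DP-means returns on one-dimensional Gaussian mixtures. It grows polynomially in the sample size, with an exponent set by the behavior of $f$ at zero. The penalty changes it only by a subpolynomial factor, and the order of the data does not affect it to first order. Its fluctuations are those of the sample extremes. Extending the result to higher dimensions and to other Bregman divergences remains open.

## Appendix A. Proof of Proposition 1

Put $w_j=(\theta_{j+1}-\theta_j)/2$, with $w_0=w_K=\infty$. The idea is that
$$
Q_j=w_j\,p(\theta_j)^\gamma
$$
is almost constant in $j$, and that its value is set at the outermost center.

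Let $G_\pm(\theta,v)$ be the sum of $\psi(|x_i-\theta|)$ over the data points with $0<\pm(x_i-\theta)<v$. Stationarity reads
$$
G_-(\theta_j,w_{j-1})=G_+(\theta_j,w_j). \tag{A.1}
$$
Here a point on a cell boundary is counted according to its assignment, which affects none of the estimates below.

Write $\psi(u)=\int_0^u\psi'$ and apply (8). For $v\le3r$ we have $\int_0^v|\psi'|=O(v^{q-1})$, so
$$
G_\pm(\theta,v)=n\int_0^v\psi(u)p(\theta\pm u)\,du+O\Big(v^{q-1}\big(\sqrt{nP(J)\log n}+\log n\big)\Big), \tag{A.2}
$$
where $J$ is the interval between $\theta$ and $\theta\pm v$.

### A.1. The outermost cells

Let $\theta=\theta_K-O(1/h)$. By (7), we have $np(\theta)\ge ce^{rh/8}$, and $p(\theta\pm u/h)/p(\theta)\to e^{\mp u}$ for bounded $u$. Hence (A.2) gives
$$
\frac{h^q}{np(\theta)}\,G_\pm(\theta,v/h)\to g_\pm(v),
$$
uniformly for bounded $v$.

For $G_+$ this also holds with $v=\infty$. Indeed, all data to the right of $\theta$ lie within $3r$ of it. On this range $\psi(u)\le Cu^{q-1}$ and $p(\theta+u)\le p(\theta)e^{-hu/2}$, so dominated convergence applies.

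The function $G_-$ is nondecreasing in $v$, and $g_-$ is continuous, strictly increasing and unbounded. Applying (A.1) successively at $j=K,K-1,\dots$ shows that, for each fixed $m\ge1$, we have $K>m$ and $hw_{K-m}\to\alpha_m$. Since $\theta_{K-m}=\theta_K-2\sum_{i=1}^mw_{K-i}$,
$$
\frac{hQ_{K-m}}{p(\theta_K)^\gamma}\to\alpha_m\exp\Big(2\gamma\sum_{i=1}^m\alpha_i\Big). \tag{A.3}
$$

### A.2. One step inward

Suppose that $\theta=\theta_j\in[-1,M_+]$, so that $|V'(\theta)|=O(h)$. Put
$$
w=w_j,\qquad \eta_j=\sqrt{\frac{\log n}{np(\theta)w}},\qquad\Delta=h^2w^2+\eta_j .
$$
We claim that, if $hw$ and $\eta_j$ are below a sufficiently small constant, then $j>1$ and
$$
\log(Q_{j-1}/Q_j)=O(\Delta). \tag{A.4}
$$

We have $\int_0^v\psi=\rho(v)$ and $\int_0^vu\psi(u)\,du=q\gamma v\rho(v)(1+O(v))$. Expanding $p$ in (A.2) gives, for $w/2\le v\le2w$,
$$
G_\pm(\theta,v)=np(\theta)\rho(v)\exp\big(\mp q\gamma V'(\theta)v+O(\Delta)\big).
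$$
In particular, $G_-(\theta,w/2)<G_+(\theta,w)<G_-(\theta,2w)$. So $w'=w_{j-1}$ lies in $[w/2,2w]$, and (A.1) becomes
$$
\log\rho(w')-\log\rho(w)=-q\gamma V'(\theta)(w+w')+O(\Delta).
$$
The left side is $(q+O(w))\log(w'/w)$, because $v\psi(v)/\rho(v)=q+O(v)$. This first gives $\log(w'/w)=O(hw+\eta_j)$, and then
$$
\log(w'/w)=-2\gamma V'(\theta)w'+O(\Delta).
$$
On the other hand, $\theta_{j-1}=\theta-2w'$ and $V''$ is bounded, so
$$
\gamma\log\big(p(\theta_{j-1})/p(\theta)\big)=2\gamma V'(\theta)w'+O(w^2).
$$
Adding the last two equations proves (A.4).

### A.3. Summation of the errors

Fix a large $m$, and put $t=\theta_{K-m}$ and $Q=Q_{K-m}$. The constants below do not depend on $m$.

By (2), $V'(u)\ge u/\sigma^2-C$ for $u\ge-1$. Since $t=\sigma^2h+O(1)$, integration gives
$$
p(t)/p(x)\le e^{-h(t-x)/4}\qquad(-1\le x\le t).
$$

Suppose inductively that $\theta_j\ge-1$ and that $Q_i\in[Q/2,2Q]$ for $j\le i\le K-m$. For these $i$ and large $n$,
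$$
hw_i\le4\alpha_m e^{-\gamma h(t-\theta_i)/4}. \tag{A.5}
$$
Also $nQ^{q+1}=np(t)w_{K-m}^{q+1}\ge e^{rh/9}$. Since $q\ge2$ and $w_i\le1$,
$$
\eta_i=w_i^{q/2}\sqrt{\frac{\log n}{nQ_i^{q+1}}}\le w_ie^{-rh/20}.
$$
Thus (A.4) applies at each such $i$.

The gaps have total length $O(h)$, so $\sum_i\eta_i=o(1)$. Using (A.5) and $2w_i=\theta_{i+1}-\theta_i$,
$$
\sum_ih^2w_i^2\le2\alpha_mh\int_{-\infty}^{\theta_{K-m+1}}e^{-\gamma h(t-x)/4}dx\le C\alpha_m .
$$
Therefore
$$
|\log(Q_{j-1}/Q)|\le C\alpha_m+o(1)<\log2,
$$
and the induction continues until the centers pass $-1$. Together with (A.3) and Lemma 1, this gives
$$
Q_i=(1+\epsilon_i)\,\frac\kappa h\,p(\theta_K)^\gamma\qquad(-1\le\theta_i\le t), \tag{A.6}
$$
where $\max_i|\epsilon_i|\to0$ when first $n\to\infty$ and then $m\to\infty$.

### A.4. Counting the centers

By the definition of $Q_i$,
$$
1=\frac{(\theta_{i+1}-\theta_i)\,p(\theta_i)^\gamma}{2Q_i}.
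$$
Sum this identity over the centers in $[0,t]$. By (A.5), $p$ varies by a factor $e^{O(\alpha_m)}$ over each gap. The remaining $m$ centers on the right are negligible. Letting $n\to\infty$ and then $m\to\infty$, the number of nonnegative centers is
$$
(1+o(1))\,\frac h{2\kappa}\,p(\theta_K)^{-\gamma}\int_0^\infty p^\gamma .
$$

The reflected argument counts the negative centers, with $\theta_1$ in place of $\theta_K$. Both (A.6) and its reflection apply to the gap containing $0$, which gives $p(\theta_1)\sim p(\theta_K)$. Adding the two counts proves (9).

For one fixed large $m$, Section A.1 and (A.5)–(A.6) give (10). Finally, (A.6) and (9) give the formula for the gaps on compact sets. ∎

## Appendix B. Proof of Lemma 4

### B.1. Stationarity

A minimizer exists because the centers may be restricted to $[x_{\min},x_{\max}]$. Consider any assignment of the data to nearest centers. Since $L<n$, an unused center could be moved onto a data point to lower the loss. So the centers are distinct and all are used. Each minimizes the loss of its cluster, so $y$ is stationary.

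If a data point $x$ equaled a midpoint $b_l$, then $y_l$ would be a zero of its cluster's score both with and without $x$. This is impossible because $\psi(x-y_l)\ne0$.

### B.2. Position of the outermost centers

We show that $M_+-y_L\in[r/8,2r]$ by moving one center. Exchange arguments of this kind are standard for optimal quantizers; see [13].

*Suppose that $y_L<M_+-2r$.* Fewer than $L/4$ clusters have more than $4n/L$ points. Fewer than $L/4$ gaps exceed $4(x_{\max}-x_{\min})/L$. So some inner center has at most $4n/L$ points and both adjacent gaps $O(h/L)$. Removing it costs at most
$$
C(n/L)(h/L)^q\le e^{rh+o(h)}.
$$
Place it at $M_+-3r/2$. By (7) and (8), there are $e^{3rh/2+o(h)}$ points in $[M_+-3r/2,\,M_+-5r/4]$. Each gains at least $\rho(r/2)-\rho(r/4)>0$. This contradicts optimality.

*Suppose that $y_L>M_+-r/8$.* By Lemma 3, $y_L-y_{L-1}\le r/50$. The last cluster then lies to the right of $M_+-r/7$, so removing $y_L$ costs $O(e^{rh/7})$.

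Some open subinterval of $[0,1]$ of length $1/(L+1)$ contains no center. Place the removed center at its midpoint. The middle fifth of this interval contains at least $cn/L$ points, and each gains at least $cL^{-q}$. The total gain is at least $e^{rh/4+o(h)}$, again a contradiction.

The left end is symmetric, so Proposition 1 applies. It gives (R3), and it gives $np(y_L)=e^{sh+o(h)}$. By (7), $y_L=M_+-s+o(1)$, and likewise $y_1=M_-+s+o(1)$.

### B.3. Sign of the scores

Choose $u_0>0$ such that $\psi'(u)\ge cu^{q-2}$ on $(0,u_0]$. Each bounded cell has length $O(1/h)<u_0$. Its score is therefore strictly decreasing on the cell, positive to its left and negative to its right. This proves (R1) for these cells.

For the last cell, write $b=b_{L-1}=M_+-s'$, where $s'=s+o(1)$. Its score $S$ is positive for $t\le b$. It is negative for $t\ge b+u_0/2$, by Lemma 3 when $t\le x_{\max}$ and trivially beyond.

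For $b\le t\le b+u_0/2$, consider
$$
-S'(t)=\sum_{x\in B_L}\psi'(x-t).
$$
Points with $x\le b+u_0$ contribute nonnegative terms. One of the intervals $(b,b+1/h]$ and $[b+3/h,b+4/h]$ is at distance at least $1/h$ from $t$. It contains at least $ce^{s'h}/h$ points, each contributing at least $ch^{2-q}$. The points beyond $b+u_0$ contribute $O(e^{(s'-u_0)h}+\log n)$ in absolute value.

Hence $S'<0$ on this range. So $S$ has exactly one zero, which is $y_L$, and it changes sign there. The first cell is symmetric, and (R1) follows. ∎
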